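# The Predictive Power of Multidimensional Complementarities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Becker's (1973) model, the sign of one complementarity selects one of the $n!$ ways to match $n$ firms with $n$ workers. Safak (2020) signs the complementarities between multidimensional types and observes that several matchings may survive. I ask how many. Fix a nonzero sign pattern, draw types independently from distributions with densities, and let $n$ grow. Let $\Delta$ be the largest number of attributes with which one attribute interacts. Almost surely, the number of matchings that are optimal for some output function with the prescribed strict signs lies between $(n!)^{1-1/\Delta-o(1)}$ and $(n!)^{1-1/(16\Delta^{12})+o(1)}$. These exponents do not depend on the number of attributes, and no smoothness is assumed. I also find the exact exponent for weak sorting, Safak's pairwise test. If reversing some attributes makes every complementarity positive, the test leaves $(n!)^{1-1/(c-1)+o(1)}$ matchings, where $c$ is the size of the largest connected group of attributes. Otherwise it leaves all $n!$. When the attributes split into fully complementary groups, the optimal matchings have the same exponent as the weakly sorted ones. In particular, the signs leave $(n!)^{o(1)}$ matchings if and only if $\Delta=1$.

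## Introduction

Becker (1973) shows that an analyst who knows only that scalar types are strict complements can name the optimal matching. Safak (2020) extends the hypothesis to agents with several attributes. The analyst knows a set $P$ of complementary attribute pairs and a set $N$ of substitutable pairs, and knows that the remaining pairs do not interact. Safak shows that optimal matchings satisfy *weak P,N sorting*: no two couples can swap partners in a way that all the signs endorse. He also notes that this hypothesis need not select a single matching.

In this paper, I measure how much of Becker's prediction survives. Consider a market with $n$ randomly drawn agents on each side. If a hypothesis is consistent with $(n!)^{1-\gamma}$ matchings, it supplies a fraction $\gamma$ of the information needed to name the matching. I call $\gamma$ its *predictive power*. Becker's hypothesis has power one.

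Suppose first that agents have a cognitive skill and a social skill, and that each skill complements only its counterpart. The two complementarities conflict, and nothing is known about their relative strength, which may vary arbitrarily across types. Nevertheless, I show that the power tends to one. The same is true with any fixed number of skills. This is the structure studied by Lindenlaub (2017), without her regularity conditions and with the output function unknown.

Now let the firm's social skill also complement the worker's cognitive skill, as in an example of Safak (2020). At least $(n!)^{1/2-o(1)}$ matchings become possible, and the power of weak sorting falls to $1/3$. Add a negative complementarity between the last pair of skills, and weak sorting rejects nothing at all. Proposition 1 gives the power of weak sorting for every sign pattern.

These figures suggest that sign restrictions become empty as attributes are linked together. For weak sorting this is correct: along a chain of attributes, each interacting only with its neighbors, its power tends to zero with the length of the chain. For the hypothesis itself it is false. Proposition 2 bounds the power above and below by positive functions of $\Delta$, the largest number of interactions of a single attribute. Hence what limits prediction is the number of interactions per attribute, whatever the number of attributes and the arrangement of signs.

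Section 1 presents the model. Section 2 studies weak sorting, and Section 3 studies optimal matchings. I obtain the exact power of the hypothesis for a class of patterns that includes Lindenlaub's, and only bounds for the others. All proofs are in the Appendix.

## Earlier Work on Testability and Counting

Judging a theory by the share of outcomes it allows is due to Selten (1991). Beatty and Crawford (2011) apply this idea to demand. Echenique (2008) and Echenique et al. (2013) characterize rationalizable matchings when preferences are unrestricted. Chiappori et al. (2016) observe that any nondegenerate matching function is stable for some surplus, so some restriction on the surplus is needed.

McCann et al. (2012) and Pass (2012) bound the dimension of an optimal matching by the rank of the cross-partial matrix of a $C^2$ output function. They use the change of variables of Minty (1962), which also motivates the projections below. Their bounds are local and concern one smooth function. Here the function may be discontinuous and may be chosen after the types are drawn.

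The closest counting results concern random orders and pattern avoidance. Brightwell (1992) counts the linear extensions of a random multidimensional order. Cibulka and Kynčl (2016) and Gunby and Pálvölgyi (2019) find, up to an exponential factor, the probability that random points avoid one fixed configuration. Elvey Price and Park (2026) identify the exponential factor for antichains. These results give the exponent in Proposition 1 for the expected count when types are uniform and all $D$ attributes form one connected group. In general they yield at best a power of $1/(D-1)$, which vanishes as $D$ grows. The guarantees below do not depend on $D$.

Two techniques are borrowed. The proof of Lemma 3 is a product version of Kaufman's (1968) proof of Marstrand's (1954) projection theorem. The proof of Lemma 4 uses the exchange argument of Sauer and Spencer (1978).

## 1 The Matching Model with Random Multidimensional Types

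*Agents:* A firm has type $x\in\mathbb R^K$ and a worker has type $y\in\mathbb R^L$. A couple is a point $z=(x,y)\in\mathbb R^D$, where $D=K+L$. The market of size $n$ consists of the first $n$ terms of two independent i.i.d. sequences with distributions $F$ and $G$. Both distributions have densities. Almost surely there are no *ties*: no two agents share the value of an attribute.

*Matching Scheme:* A scheme is a bijection between firms and workers. I identify it with its set of couples. It is *optimal* for $Q$ if it maximizes the sum of $Q(x,y)$ over couples.

*Output Function:* Let $P$ and $N$ be disjoint sets of firm-worker attribute pairs, not both empty. Put $s_{ij}=1$ on $P$, $s_{ij}=-1$ on $N$, and $s_{ij}=0$ elsewhere. The next two definitions are Safak's (2020).

**Definition 1.** Function $Q$ is *(strictly) P,N modular* if, with the other attributes fixed at any values, it is (strictly) supermodular in $(x_i,y_j)$ on $P$, (strictly) submodular on $N$, and modular on all other pairs.

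Safak also requires $Q>0$. This is immaterial here. Every function constructed below becomes positive after adding a multiple of $1+\|x\|^2+\|y\|^2$, which changes no comparison between matchings.

**Definition 2.** Two couples are *N,P concordant* if $s_{ij}(x_i-x_i')(y_j-y_j')\le0$ for all $i,j$, with at least one strict inequality. A scheme satisfies *weak P,N sorting* if it has no such pair. It is *P,N undominated* if no matching distribution with the same marginals yields weakly more output for every P,N modular function and strictly more for some.

**Lemma 1.** *A scheme is P,N undominated if and only if it is optimal for some strictly P,N modular function. Every such scheme satisfies weak P,N sorting.*

**Definition 3.** Let $W_n$ be the number of weakly sorted schemes and $U_n$ the number of undominated schemes. The *predictive powers* of weak sorting and of the sign hypothesis are
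$$\gamma_n^W=1-\frac{\log W_n}{\log n!},\qquad \gamma_n^U=1-\frac{\log U_n}{\log n!}.$$

By Lemma 1, $0\le\gamma_n^W\le\gamma_n^U\le1$. All limits below hold $P,N,F,G$ fixed.

The *complementarity graph* has the set $V$ of all $D$ attributes as vertices and $P\cup N$ as edges. *Reversing* an attribute means replacing it by its negative. This flips the signs of its edges and changes neither count.

**Definition 4.** The pattern is *balanced* if some reversals make every edge positive. A *block* is a nonempty product $I\times J\subseteq P\cup N$ whose edges can all be made positive by reversals. Its size is $\#I+\#J$. Let

- $\Delta$ be the largest degree in the graph;
- $b$ be the largest size of a block; and
- $c$ be the largest number of vertices in a connected component.

An attribute and its neighbors form a block, so $\Delta+1\le b\le c$. A pattern is balanced exactly when every cycle has an even number of negative edges (Harary, 1953).

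## 2 The Predictive Power of Weak Sorting

I first recall the benchmark from pattern avoidance. It is not used in the proofs.

**Theorem 1** (Cibulka and Kynčl, 2016; Gunby and Pálvölgyi, 2019). *Fix a configuration of at least two points in $\mathbb R^D$ without ties, where $D\ge2$. The probability that $n$ independent uniform points in $[0,1]^D$ contain no subset ordered like it in every coordinate is $(n!)^{-1/(D-1)}e^{O(n)}$.*

The upper bound in Theorem 1 rests on covering the points by small cubes. Cubes are not adequate for matching markets.

**Example 1.** Let $K=L=2$, $P=\{(1,1),(2,2)\}$ and $N=\emptyset$, with uniform types. Sorting on the first attribute alone is undominated. The resulting couples spread over the three-dimensional set $\{x_1=y_1\}$, so a count by cubes suggests a power of $1/3$. Boxes that are short in the first attributes and long in the second cover these couples far more efficiently. Another undominated scheme may need the opposite shape, or different shapes in different regions.

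I therefore let the shape of the boxes depend on the scheme. A *dyadic box* is a product of half-open dyadic intervals in $[0,1)^D$, possibly of different lengths. Its volume is denoted by $|B|$.

**Definition 5.** Let $\mathcal Z$ be a class of finite subsets of $\mathbb R^D$ that is closed under taking subsets and under increasing affine changes of each coordinate. For $\theta\in(0,1)$, the class is *$\theta$-concentrated* if there is $v_0>0$ with the following property. Every nonempty $Z\in\mathcal Z$ contained in $[0,1)^D$ has a dyadic box $B$ such that
$$v_0\le|B|<1\qquad\text{and}\qquad \#(Z\cap B)\ge|B|^\theta\,\#Z .$$

**Lemma 2.** *If $\mathcal Z$ is $\theta$-concentrated, then almost surely at most $(n!)^{2-1/\theta+o(1)}$ schemes belong to $\mathcal Z$.*

**Lemma 3.** *If the pattern is balanced, the class of finite sets without an N,P concordant pair is $\theta$-concentrated for every $\theta\in(1-1/c,1)$.*

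For the opposite bound, fix nonempty sets $I$ and $J$ of firm and worker attributes. Two couples are *opposed on $I,J$* if one has the larger firm in every attribute of $I$ and the smaller worker in every attribute of $J$.

**Lemma 4.** *Let $d=\#I+\#J$. Almost surely, at least $(n!)^{1-1/(d-1)-o(1)}$ schemes have no pair opposed on $I,J$.*

**Proposition 1** (Power of Weak Sorting). *Almost surely,*

**(a)** *if the pattern is balanced, then $\gamma_n^W\to1/(c-1)$; and*

**(b)** *if the pattern is not balanced, then $W_n=n!$ for every $n$.*

Only the largest component matters in part (a). Each additional component makes the test easier to pass, because a rejected pair must be wrongly sorted in every component. This relaxation does not affect the exponent.

The same fact can be stated for random orders. A *random $d$-dimensional order* on $n$ elements is the intersection of $d$ independent uniform linear orders.

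**Corollary 1.** *Take independent random orders of fixed dimensions $c_1,\dots,c_q\ge2$ on the same $n$ elements, and let $c=\max_p c_p$. The probability that no two elements are comparable in all $q$ orders is $(n!)^{-1/(c-1)+o(1)}$.*

For $q\ge2$, the upper bound supplied by Theorem 1 has $c_1+\dots+c_q$ in place of $c$.

## 3 The Predictive Power of Complementarities

Weak sorting examines each pair of couples separately. Optimality requires that one output function justify all pairs at once. Write
$$[z,z']=Q(x,y)+Q(x',y')-Q(x,y')-Q(x',y).$$
Call a finite set $Z$ *swap-proof* if there is a strictly P,N modular $Q$ with $[z,z']\ge0$ for all $z,z'\in Z$. Every undominated scheme is swap-proof.

**Lemma 5.** *Let $\kappa=1/(16\Delta^{12})$. For every pattern, the class of swap-proof sets is $\theta$-concentrated for every $\theta\in(1-\kappa,1)$.*

The proof chooses, around each couple, a box on which every complementarity is just below a common threshold. It then finds many well-separated places in the graph where widening the box in one attribute pushes a complementarity far above the threshold. Each place supplies a direction in which couples cannot spread. The restrictions from different places multiply, and this removes the dependence on $D$.

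Blocks limit the power from the other side.

**Lemma 6.** *If $I\times J\subseteq P$, every scheme without ties and without a pair opposed on $I,J$ is undominated.*

**Proposition 2** (Power of Complementarities). *For every pattern, almost surely,*
$$\frac1{16\Delta^{12}}\le\liminf_{n\to\infty}\gamma_n^U\le\limsup_{n\to\infty}\gamma_n^U\le\frac1{b-1}\le\frac1\Delta .$$
*If the pattern is balanced, then also $\liminf\gamma_n^U\ge1/(c-1)$.*

**Corollary 2.** *The following statements hold almost surely.*

**(a)** *If the pattern is balanced and $b=c$, then $\gamma_n^U\to1/(c-1)$. This covers every pattern whose edges form blocks on disjoint sets of attributes.*

**(b)** *If $\Delta=1$, then $U_n=(n!)^{o(1)}$. If $\Delta\ge2$, then $U_n\ge(n!)^{1/2-o(1)}$.*

**(c)** *Over any family of patterns, $\liminf_n\gamma_n^U$ is bounded away from zero if and only if $\Delta$ is bounded.*

**Example 2.** Table 1 applies the results. An interval contains both the lower and the upper limit of $\gamma_n^U$.

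*Table 1: Predictive power of some sign patterns*

| Pattern | Weak sorting | Sign hypothesis |
|---|---|---|
| Each attribute interacts only with its counterpart | $1$ | $1$ |
| All $KL$ pairs are complements | $1/(K+L-1)$ | $1/(K+L-1)$ |
| Any number of separate $2\times2$ blocks | $1/3$ | $1/3$ |
| $K=L=2$, three positive pairs and one zero | $1/3$ | $[1/3,\,1/2]$ |
| $K=L=2$, three positive pairs and one negative | $0$ | $[2^{-16},\,1/2]$ |
| A path through all $D\ge3$ attributes | $1/(D-1)$ | $[2^{-16},\,1/2]$ |

The constant $16\Delta^{12}$ has not been optimized. Its role is to show that the last column stays away from zero when weak sorting loses its power. Outside Corollary 2(a), I do not determine the exact power of the sign hypothesis. Whether $\gamma_n^U\to1/(b-1)$ for every pattern remains open.

## Appendix: Proofs

Let $Q^0(x,y)=\sum_{i,j}s_{ij}x_iy_j$, which is strictly P,N modular. Let $\Gamma(k)$ be the set of neighbors of attribute $k$. For an edge $e=(i,j)$, put $V(e)=\Gamma(i)\cup\Gamma(j)$. This set contains $i$ and $j$, has at most $2\Delta$ elements, and has diameter at most 3.

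Definition 1 gives the following fact, together with its counterpart for workers.

**(F1)** If $x'$ is obtained from $x$ by raising attribute $i$, then $Q(x',\cdot)-Q(x,\cdot)$ is nondecreasing in $s_{ij}y_j$ for $j\in\Gamma(i)$. It does not depend on the other attributes of the worker.

A *rectangle of type $(i,j)$* is a pair $z,z'$ that differs at most in $x_i$ and $y_j$. Its *value* is $[z,z']$, and its *size* is the absolute value. Rectangles whose type is not an edge have value zero. By (F1), the value of a rectangle of type $e$ depends only on the coordinates in $V(e)$. Changing coordinates one at a time, in a fixed order on each side of the market, gives the next fact.

**(F2)** For any two couples, $[z,z']=\sum_{e\in P\cup N}\delta_e(z,z')$. Here $\delta_e$ is the value of a rectangle of type $e$ that lies in every box containing $z$ and $z'$. It depends only on their coordinates in $V(e)$.

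### Proof of Lemma 1

Let $\Omega$ be the product of the sets of observed values of the attributes. The P,N modular functions on $\Omega$ form a polyhedral cone $\mathcal K$. Each extends to a bounded P,N modular function on $\mathbb R^D$ by nondecreasing rounding of each coordinate. Choose finitely many generators of $\mathcal K$, including $Q^0$.

An undominated scheme is Pareto efficient for these generators on the polytope of matching distributions. An efficient point of a polytope for finitely many linear objectives maximizes some combination of them with strictly positive weights (Isermann, 1974). This combination is a P,N modular function plus a positive multiple of $Q^0$, so it is strictly P,N modular.

Conversely, let scheme $M$ be optimal for a strictly P,N modular $Q$. By Birkhoff's theorem, $M$ is optimal among all matching distributions. Suppose $M'$ is weakly better than $M$ for every P,N modular function. For any $Q'\in\mathcal K$, we have $Q-\varepsilon Q'\in\mathcal K$ for small $\varepsilon>0$. Therefore
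$$\varepsilon\int Q'\,d(M'-M)\le\int Q\,d(M'-M)\le0,$$
and $M'$ is never strictly better.

Finally, (F2) shows that an N,P concordant pair has $[z,z']<0$, which contradicts optimality. ∎

### Proof of Lemma 2

Apply Definition 5, rescale the resulting box to the unit cube, and repeat. For every $v\in(0,1)$ and every nonempty $Z\in\mathcal Z$ in the cube, this yields a dyadic box with
$$v_0v<|B|\le v\qquad\text{and}\qquad\#(Z\cap B)\ge(v_0v)^\theta\,\#Z.$$

Take $v=(n/\log^2n)^{-1/\theta}$. Remove the points in such a box and repeat. Each step removes a fraction at least $v_0^\theta\log^2n/n$, so $R=O(n/\log n)$ boxes cover any $n$-point member of $\mathcal Z$ in the cube.

There are $n^{O(1)}$ dyadic boxes of volume above $v_0v$, and hence $e^{O(n)}$ lists of $R$ boxes. Thus all $n$-tuples of distinct points in the cube that form a member of $\mathcal Z$ lie in a Borel set $E_n$ with
$$|E_n|\le e^{O(n)}(Rv)^n=(n!)^{1-1/\theta+o(1)}.\tag{1}$$

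Fix a small $\varepsilon>0$. Call an agent *regular* if all its attributes lie in $[-\Lambda,\Lambda)$ and the density at its type is at most $\Lambda$. Choose $\Lambda$ so that each agent is regular with probability above $1-\varepsilon$. Almost surely, for large $n$, each side has fewer than $\varepsilon n$ irregular agents. Every scheme then has at least $n'=\lceil(1-2\varepsilon)n\rceil$ couples of regular agents.

Fix a bijection between the agents' labels and $n'$ of its couples. The probability that these couples are regular and, after rescaling, form a tuple in $E_{n'}$ is at most $e^{O(n)}|E_{n'}|$. There are at most $n!\,2^n$ choices. The expected number of successful choices is therefore at most
$$(n!)^{1+(1-2\varepsilon)(1-1/\theta)+o(1)}.$$
By Markov's inequality and the Borel–Cantelli lemma, the actual number is eventually at most $n^2$ times this bound. Let $\varepsilon\to0$ along a sequence. ∎

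### Proof of Lemma 3

Reverse attributes so that every edge is negative. Let the components that contain edges have sizes $c_1,\dots,c_q$. If $z-z'$ has a constant strict sign on each of these components, then $z,z'$ are N,P concordant.

Let $\pi$ be uniform on a nonempty finite set in the cube without such a pair. Let $\delta\le1/4$ be a power of $1/2$. Suppose that $\pi(B)\le|B|^\theta$ for every dyadic box with all sides at least $\delta$. I show that this is impossible when $\delta$ is small, in terms of $\theta$ and the pattern only. The lemma then holds with $v_0=\delta^D$.

In component $p$, number the coordinates $1,\dots,c_p$. Draw slopes $u_2,\dots,u_{c_p}$ uniformly from $[1,2]$, independently within and across components. Project $z$ to
$$(z_a-u_az_1)_{a=2}^{c_p}\in[-2,1)^{c_p-1}.$$
Divide each target into cubes of side $\delta$. Two points *collide* if they project into the same cube in every component. Put $M=\sum_p(c_p-1)$. For any slopes, the Cauchy–Schwarz inequality shows that independent $z,z'\sim\pi$ collide with probability at least $(\delta/3)^M$.

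Now fix $z,z'$ and put $\xi=z-z'$. Let $r_p$ be the sup norm of $\xi$ on component $p$. Let $\rho_p$ be the least number in $\{4\delta,8\delta,\dots,1\}$ that is at least $r_p$.

Suppose $\rho_p>4\delta$, so that $r_p>\rho_p/2\ge4\delta$. A collision requires $|\xi_a-u_a\xi_1|<\delta$ for all $a\ge2$ in this component. This implies $r_p\le2|\xi_1|+\delta$, so $|\xi_1|>r_p/3>\delta$. There are two consequences.

- Every $\xi_a$ in the component has the sign of $\xi_1$.
- The required inequalities hold with probability at most $(2\delta/|\xi_1|)^{c_p-1}\le(12\delta/\rho_p)^{c_p-1}$.

The bound $(12\delta/\rho_p)^{c_p-1}$ is also valid, trivially, when $\rho_p=4\delta$. By the first consequence, a colliding pair must have $\rho_p=4\delta$ for some $p$.

Given $z$, the points $z'$ with $r_p\le\rho_p$ for all $p$ lie in at most $3^D$ dyadic boxes of volume $\prod_p\rho_p^{c_p}$. Put $\eta=1-c(1-\theta)>0$ and note that $\theta c_p-c_p+1\ge\eta$. Averaging over the slopes gives
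$$(\delta/3)^M\le(12\delta)^M3^D\sum_{\rho:\ \min_p\rho_p=4\delta}\ \prod_p\rho_p^{\eta}\le(12\delta)^M3^D\,\frac{q\,(4\delta)^\eta}{(1-2^{-\eta})^{q-1}}.$$
This is false for small $\delta$. ∎

### Proof of Lemma 4

For $d=2$, the assortative scheme suffices. Let $d\ge3$, $k=\#I$, $l=\#J$ and $m=\lceil n^{1/(d-1)}\rceil$. Fix $\varepsilon$ and $\Lambda$ as in the proof of Lemma 2.

*Layers.* Cut each axis in $I$ into $m$ intervals that divide $[-\Lambda,\Lambda)$ equally. The number of regular firms in a cell of this grid is binomial with mean $O(nm^{-k})=O(m^{l-1})$. By the binomial tail bound and Borel–Cantelli, eventually no cell has more than $a_0=\lceil m^{l-1}\log n\rceil$ regular firms.

List the firms of each cell by increasing $\sum_{i\in I}x_i$. Cut the first $a_0$ of them into consecutive *clusters* of size $a=\lceil m^{l-1}/\log^2n\rceil$, the last possibly smaller. A cell has $O(\log^3n)$ clusters. The remaining firms are *overflow*. A cell has no more overflow firms than irregular firms, so there are fewer than $\varepsilon n$ in total.

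The *height* of a cell is the sum of its indices. A *layer* consists either of the $r$-th clusters of all cells of one height, or of all overflow firms of one height. Order the layers by height and then by $r$, with overflow last. Within a layer, order firms by $\sum_{i\in I}x_i$. This list has two properties.

- A firm that exceeds another in every attribute of $I$ comes later.
- Two such firms in one non-overflow layer belong to the same cluster.

List the workers in the same way, with clusters of size $a'=\lceil m^{k-1}/\log^2n\rceil$.

*Groups.* Cut both lists at every position where either list starts a new layer. This gives $H=O(m\log^3n)$ groups, each with equally many firms and workers. If agents are matched within groups, couples from different groups are never opposed. Matching a group in list order also creates no opposed pair. Do this in the groups that contain overflow agents. Their total size is below $2\varepsilon n$.

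Consider any other group, of size $g$, and put
$$\omega=(a-1)(a'-1)\le m^{d-2}/\log^4n.$$
I claim that at least $g!/(2n^{4\omega})$ bijections of this group have no opposed pair. If $g\le4\omega$, the list order suffices, so let $g>4\omega$.

Say that two couples *clash* if their firms share a cluster and their workers share a cluster. Every opposed pair clashes. A uniform bijection has at most $\omega$ clashes on average, so at least half of all bijections have at most $2\omega$.

Suppose couples $u$ and $u_0$ clash, so that $\omega\ge1$. Choose a couple $u'\notin\{u,u_0\}$ such that no third couple shares a firm cluster with one of $u,u'$ and a worker cluster with the other. At most $2\omega+2<g$ choices are excluded. Swapping the workers of $u$ and $u'$ removes the clash with $u_0$ and creates none.

Hence at least $g!/2$ bijections are within $2\omega$ swaps of a bijection without clashes. At most $g^{4\omega}$ bijections are that close to any given one. This proves the claim.

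*Product.* Let $n_1\ge(1-2\varepsilon)n$ be the total size of the groups without overflow. The multinomial theorem gives $\prod g!\ge n_1!/H^{n_1}$. Also $H\omega\log n=O(n)$. The number of schemes obtained is therefore at least
$$e^{-O(n)}\,n_1!/H^{n_1}\ge(n!)^{(1-2\varepsilon)(1-1/(d-1))-o(1)}.$$
Let $\varepsilon\to0$ along a sequence. ∎

### Proofs of Proposition 1 and Corollary 1

Without ties, an N,P concordant pair has $s_{ij}(x_i-x_i')(y_j-y_j')<0$ on every edge. The signs of the coordinates of $z-z'$ then specify reversals that make all edges negative. Reversing all worker attributes makes them positive. So an unbalanced pattern admits no such pair, which proves (b).

For (a), Lemmas 2 and 3 give $\liminf\gamma_n^W\ge1/\theta-1$ for every $\theta\in(1-1/c,1)$. Hence $\liminf\gamma_n^W\ge1/(c-1)$.

For the reverse inequality, make all edges positive. Let $I$ and $J$ be the two sides of a largest component. By connectedness, an N,P concordant pair without ties is opposed on $I,J$. Lemma 4 gives $\limsup\gamma_n^W\le1/(c-1)$.

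For Corollary 1, take uniform types and a pattern made of negative stars with $c_1,\dots,c_q$ vertices. The probability in question is the probability that a fixed bijection of labels is weakly sorted, which equals $\mathbb E[W_n]/n!$. Lemma 3 and inequality (1) bound it above. Proposition 1 bounds it below. ∎

### Proof of Lemma 5

Fix a strictly P,N modular $Q$ and put $\mu=KL$. For a bounded box $B=B_x\times B_y$, possibly degenerate, let $h_e(B)$ be the supremum of the sizes of rectangles of type $e$ in the closure $\bar B$. It depends only on the sides of $B$ in $V(e)$. Put $h(B)=\max_eh_e(B)$. Strictness gives $h(B)>0$ for nondegenerate boxes. By (F2),
$$|[z,z']|\le\mu\,h(B)\qquad\text{for }z,z'\in\bar B.\tag{2}$$

Let $\mathcal F(B)$ be the finite family of functions $Q(\cdot,\eta')-Q(\cdot,\eta)$, where $\eta,\eta'$ are adjacent vertices of $\bar B_y$. I use two further facts.

**(F3)** A rectangle in $\bar B$ with firm types $\xi,\xi'$ has size at most $L\max_{\varphi\in\mathcal F(B)}|\varphi(\xi')-\varphi(\xi)|$.

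Indeed, by (F1), $Q(\xi',\cdot)-Q(\xi,\cdot)$ attains its extremes over $\bar B_y$ at opposite vertices, and these are joined by $L$ sides. Each $\varphi$ is monotone in every coordinate, so (F3) also shows that $h(B)$ is finite.

**(F4)** The grid $\{1,\dots,M\}^u$ splits into at most $uM^{u-1}$ diagonals parallel to any given vector in $\{\pm1\}^u$.

The following claim produces the directions in which couples cannot spread.

**Claim.** *Let $w\in B'\subseteq B$, $k\in V$, $\lambda>0$ and $A\ge1$. Suppose that*
$$h(B\cap\{z_k=w_k\})\le\lambda\qquad\text{and}\qquad h(B')>A\lambda.$$
*Then there are a set $H\ni k$ of attributes within distance 2 of $k$ and signs $\tau\in\{\pm1\}^H$ such that, for $z,z'\in B$:*

**(a)** *if the numbers $\tau_u(z_u-w_u)$, $u\in H$, are all nonnegative or all nonpositive, then $[w,z]\le\mu\lambda$;*

**(b)** *if $\tau_uz_u\le\tau_u\zeta_u\le\tau_uz_u'$ for all $u\in H$ and $\zeta\in\bar B'$, then $[z,z']<(2\mu-A)\lambda$.*

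*Proof of Claim.* By symmetry, let $k$ be a firm attribute. For a firm type $x$, let $\bar x$ be $x$ with its $k$-th coordinate replaced by $w_k$.

Take a rectangle in $\bar B'$ of size above $A\lambda$. Let its firm types be $\xi,\xi'$, and let its worker types $\eta,\eta'$ differ in attribute $j$. Put $\varphi=Q(\cdot,\eta')-Q(\cdot,\eta)$. If $j\notin\Gamma(k)$, then $\varphi$ does not depend on $x_k$. The rectangle could then be moved into the section $\{z_k=w_k\}$ without changing its size, a contradiction. Hence $j\in\Gamma(k)$.

Label $\eta,\eta'$ so that $s_{kj}(\eta_j'-\eta_j)>0$. Define
$$H=\Gamma(j)\cup\Gamma(k),\qquad\tau_u=s_{kj}s_{uj}\ \ (u\in\Gamma(j)),\qquad\tau_v=-s_{kv}\ \ (v\in\Gamma(k)).$$
Then $\tau_k=1$. By (F1), $\varphi$ is nondecreasing in each $\tau_ux_u$ with $u\in\Gamma(j)$ and depends on no other coordinate.

Take $z,z'\in B$ with $x_k\le w_k\le x_k'$ and $\tau_vy_v\le\tau_vy_v'$ for all $v\in\Gamma(k)$. Put
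$$\psi=Q(x',\cdot)-Q(\bar x',\cdot)+Q(\bar x,\cdot)-Q(x,\cdot).$$
By (F1), $\psi$ is nonincreasing in each $\tau_vy_v$ with $v\in\Gamma(k)$ and depends on no other coordinate. The function $Q(x',\cdot)-Q(x,\cdot)$ differs from $\psi$ by $Q(\bar x',\cdot)-Q(\bar x,\cdot)$. By (2) applied to the section, this difference has oscillation at most $\mu\lambda$ on $\bar B_y$. Therefore
$$[z,z']\le\psi(y')-\psi(y)+\mu\lambda\le\mu\lambda.\tag{3}$$
Taking $w$ as one of the two points proves (a).

Under the hypothesis of (b), monotonicity of $\varphi$ and the same oscillation bound give
$$A\lambda<|\varphi(\xi')-\varphi(\xi)|\le\varphi(x')-\varphi(x)\le\psi(\eta')-\psi(\eta)+\mu\lambda.$$
Also $\psi(y)\ge\psi(\eta')$ and $\psi(\eta)\ge\psi(y')$. Thus $\psi(y')-\psi(y)<(\mu-A)\lambda$, and (3) proves (b). ∎

Now let $Z\subset[0,1)^D$ be finite and nonempty, with $[z,z']\ge0$ on $Z$. Set
$$A=4\mu D,\quad T_0=4\Delta D,\quad T_1=(D+1)T_0,\quad R=\mu(2T_1+1)^D,\quad A_1=A^{R+1}.$$
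Let $m$ be a large power of 2.

A *scale* is a vector $t\in\{0,\dots,2T_1\}^V$. The *$t$-cells* are the boxes of the grid with side $m^{-t_k}$ in attribute $k$. Each has volume $m^{-|t|}$, where $|t|=\sum_kt_k$. Let $B(w,t)$ be the $t$-cell containing $w$. Write $\mathbf 1_Y$ for the indicator vector of $Y\subseteq V$, $\mathbf 1_k$ for that of $\{k\}$, and $\mathbf 1$ for $\mathbf 1_V$. Implied constants below depend only on the pattern, and not on $m$, $Q$ or $Z$.

I will prove the following statement.

> **(∗)** $Z$ splits into $O(1)$ classes. For each class there is a scale $t\ne0$ such that the $t$-cells meeting the class have total volume $O(m^{-\kappa|t|})$.

This implies the lemma. The largest class holds a fraction of $Z$ bounded away from zero, and it meets $O(m^{(1-\kappa)|t|})$ cells. Since $\theta>1-\kappa$ and $|t|\ge1$, one cell contains at least $m^{-\theta|t|}\#Z$ points once $m$ is large enough. Take $v_0=m^{-2DT_1}$.

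**Step 1: points at which complementarities decay slowly.** Call $w\in Z$ *slow* if
$$h(B(w,T_0\mathbf 1))\le A_1\,h(B(w,T_1\mathbf 1)).$$
Put $B=B(w,T_0\mathbf 1)$. By (F3), some $\varphi\in\mathcal F(B)$ has oscillation at least $h(B)/(2LA_1)$ on the closure of the firm part of $B(w,T_1\mathbf 1)$. Let $j$ be the worker attribute in which the two vertices defining $\varphi$ differ. Classify the slow points by $j$, and use the scale
$$t=T_0\mathbf 1+DT_0\mathbf 1_{\Gamma(j)}.$$

The function $\varphi$ depends only on the attributes in $\Gamma(j)$, so it has the same oscillation on the closed $t$-cell of $w$. The $t$-cells in $B$ form a grid of side $M=m^{DT_0}$ in these attributes. Split it into diagonals along which $\varphi$ is nondecreasing in every coordinate. On one diagonal, the oscillations on the closed cells sum to at most $\mu h(B)$, by (2). So at most $2\mu LA_1$ of them reach the stated level.

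There are $O(1)$ choices of $\varphi$. By (F4), the $t$-cells meeting the class fill a fraction $O(1/M)$ of each such $B$. Since $|t|\le(1+\Delta)DT_0$, we have $1/M\le m^{-\kappa|t|}$. This proves (∗) for the slow points.

**Step 2: a threshold and separated edges.** Fix $w\in Z$ that is not slow, and put $h_1=h(B(w,T_1\mathbf 1))>0$. There are at most $R$ numbers $h_e(B(w,t))$, as $e$ ranges over edges and $t$ over scales. One of the intervals $(A^ph_1,A^{p+1}h_1]$, $p=0,\dots,R$, contains none of them. Let $\lambda=\lambda(w)$ be its left endpoint.

Call a scale $t$ *flat* if $h(B(w,t))\le\lambda$. Raising entries of a flat scale keeps it flat. If $t$ is not flat, then $h(B(w,t))>A\lambda$. The scale $T_1\mathbf 1$ is flat, and $T_0\mathbf 1$ is not.

The *depth* $\ell_e$ of an edge is the least integer $\ell\ge0$ with $h_e(B(w,\ell\mathbf 1))\le\lambda$. All depths are at most $T_1$, and some depth exceeds $T_0$. Put
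$$t_k^*=\max\{\ell_f:k\in V(f)\},$$
with $t_k^*=0$ for isolated attributes. Then $t^*$ is flat.

Measure the distance to an edge from its nearer endpoint. Among the edges of positive depth, select one of largest depth, discard all edges within distance 9 of it, and repeat. Let $\mathcal E$ be the set of selected edges, and let $S$ be the sum of their depths. Then $S>T_0$ and $\#\mathcal E\le D/2$.

At most $2\Delta^r$ attributes lie within distance $r$ of an edge. Every $k$ with $t_k^*>0$ lies within distance 11 of a selected edge of depth at least $t_k^*$. Hence
$$|t^*|\le2\Delta^{11}S.\tag{4}$$
For $e\in\mathcal E$, let $O_e$ be the set of attributes within distance 3 of $e$. Distinct sets $O_e$ are at distance at least 4, so no $V(f)$ meets two of them.

**Step 3: a direction at each selected edge.** Fix $e\in\mathcal E$. Write $V(e)=\{k_1,\dots,k_d\}$ and put $\sigma_e=\lfloor(\ell_e-1)/(2\Delta)\rfloor$. For $r=0,\dots,d$, define the scale
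$$t^r=t^*-\sum_{p>r}t^*_{k_p}\mathbf 1_{k_p}+(d-r)\sigma_e\mathbf 1_{O_e}.$$
On $V(e)$, the scale $t^0$ equals $d\sigma_e<\ell_e$, so it is not flat. The scale $t^d=t^*$ is flat. Choose $r$ such that $t^r$ is flat and $t^{r-1}$ is not, and put $k=k_r$. Then
$$t^r=t^{r-1}-\sigma_e\mathbf 1_{O_e}+t_k^*\mathbf 1_k.$$
In particular, $t^{r-1}+t_k^*\mathbf 1_k$ is flat. So there is $\nu\in\{1,\dots,t_k^*\}$ such that $t^e=t^{r-1}+\nu\mathbf 1_k$ is flat and $t^e-\mathbf 1_k$ is not.

Put
$$B_e(w)=B(w,\,t^{r-1}-\sigma_e\mathbf 1_{O_e}),\qquad B_e'(w)=B(w,\,t^e-\mathbf 1_k)\subseteq B_e(w).$$
The section of $B_e(w)$ at $z_k=w_k$ lies in $B(w,t^r)$, and $t^r$ is flat. The Claim therefore applies to these two boxes. It gives a set $H_e\subseteq O_e$ and signs $\tau^e$, which I extend by zero outside $H_e$.

Let $t$ equal $t^e$ on $O_e$ for each $e\in\mathcal E$, and equal $t^*$ elsewhere. On any $V(f)$, it agrees with $t^*$ or with one $t^e$. Hence $t$ is flat. It is also nonzero. Since $t\le t^*+\ell_e$ on $O_e$, inequality (4) gives $|t|\le4\Delta^{11}S$. As $S>4\Delta D$,
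$$\sum_{e\in\mathcal E}(\sigma_e-1)\ge\frac S{2\Delta}-D\ge\frac S{4\Delta}\ge\kappa|t|.\tag{5}$$

**Step 4: counting the cells of a class.** Put two points that are not slow in the same class if they have the same depths, the same $\mathcal E$, and the same $r,\nu,H_e,\tau^e$ for each $e\in\mathcal E$. There are $O(1)$ classes. The threshold $\lambda(w)$ may vary within a class. Fix a class and put
$$\hat t=t-\sum_{e\in\mathcal E}\sigma_e\mathbf 1_{H_e}.$$

Index the $t$-cells by integer vectors. Two $t$-cells in one $\hat t$-cell belong to the same *sheet* if their indices differ by $\sum_ea_e\tau^e$ for integers $a_e$. After choosing an origin in a sheet, call $a_e$ the *$e$-position* of a cell. By (F4), the number of sheets in a $\hat t$-cell is at most $\prod_e(\#H_e)\,m^{-\sigma_e}$ times its number of $t$-cells.

I show that, in any sheet and for any $e\in\mathcal E$, the points of the class occupy at most $3m$ different $e$-positions. The $t$-cells meeting the class then have total volume $O(\prod_em^{1-\sigma_e})$, and (5) completes the proof of (∗).

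Suppose that more than $3m$ positions are occupied. Choose four points of the class in this sheet whose successive $e$-positions increase by at least $m$. Of the two middle points, let $w$ be one with the larger threshold. Let $z$ and $z'$ be its predecessor and successor among the four. Then one point $p\in\{z,z'\}$ satisfies $\lambda(p)\le\lambda(w)$.

Use (F2) to write
$$[z,z']=\Sigma_0+\sum_{g\in\mathcal E}\Sigma_g.$$
Here $\Sigma_g$ collects the terms $\delta_f(z,z')$ for which $V(f)$ meets $O_g$, and $\Sigma_0$ collects the rest. Outside the sets $O_g$, the points $z,w,z'$ lie in the same intervals of the $t^*$-grid. Since $t^*$ is flat for $w$,
$$\Sigma_0\le\mu\lambda(w).$$

To bound $\Sigma_g$, choose a reference point $o\in\{z,w,z'\}$. On every $O_{g'}$ with $g'\ne g$, replace the coordinates of $z$ and $z'$ by those of $o$. Call the results $\tilde z$ and $\tilde z'$. Both lie in $B_g(o)$, because $z,w,z'$ share a $\hat t$-cell. The terms in $\Sigma_g$ are unchanged. Every other term $\delta_f(\tilde z,\tilde z')$ depends only on coordinates in which both points lie in $B(o,t^*)$. Therefore
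$$\Sigma_g\le[\tilde z,\tilde z']+\mu\lambda(o).\tag{6}$$

There are three cases.

- *$g=e$.* Take $o=w$. In attribute $k$, the box $B_e'(w)$ spans $m$ intervals of the $t$-grid, including that of $w$. In the other attributes of $H_e$, it spans only the interval of $w$. The $e$-positions of $z$ and $z'$ are at least $m$ away from that of $w$, on opposite sides. So part (b) of the Claim applies, and (6) gives $\Sigma_e<(3\mu-A)\lambda(w)$.

- *$g\ne e$, and $z,z'$ have different $g$-positions.* Take $o=p$. One of $\tilde z,\tilde z'$ equals $p$, and the numbers $\tau^g_u(z_u'-z_u)$, $u\in H_g$, have a common sign. Part (a) of the Claim and (6) give $\Sigma_g\le2\mu\lambda(p)$.

- *$g\ne e$, and $z,z'$ have the same $g$-position.* On every $V(f)$ that meets $O_g$, both points lie in $B(p,t)$. Since $t$ is flat for $p$, we have $\Sigma_g\le\mu\lambda(p)$.

Adding these bounds gives
$$[z,z']<\big(4\mu+2\mu(\#\mathcal E-1)-A\big)\lambda(w)<0.$$
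This contradicts $[z,z']\ge0$ on $Z$. ∎

### Proof of Lemma 6

Use the coordinates $\zeta=(x_I,-y_J)$ on the finite grid of observed values, ordered coordinatewise. The matched points are pairwise incomparable, because there are no ties and no opposed pairs. Let $\rho(\zeta)\ge1$ be the sum of the ranks of the coordinates of $\zeta$, and let $\bar\rho$ be its maximum. Define
$$\Phi(\zeta)=\begin{cases}0&\text{if $\zeta$ is a matched point,}\\ \rho(\zeta)&\text{if $\zeta$ lies above a matched point and differs from it,}\\ \rho(\zeta)-\bar\rho-1&\text{otherwise.}\end{cases}$$
This function is integer-valued, strictly increasing, and zero only at matched points. Put $Q_1=-2^{|\Phi|}$.

Consider a nondegenerate rectangle of type $(i,j)\in I\times J$. Let $\alpha$ and $\beta$ be the values of $\Phi$ at its lowest and highest corners in the $\zeta$ order. Let $\chi$ and $\chi'$ be the values at the other two corners. Both lie strictly between $\alpha$ and $\beta$, so
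$$\max(|\alpha|,|\beta|)\ge1+\max(|\chi|,|\chi'|).$$
Hence $2^{|\alpha|}+2^{|\beta|}\ge2^{|\chi|}+2^{|\chi'|}$. Since $y_j$ enters $\zeta$ with a minus sign, this says that $Q_1$ is supermodular in $(x_i,y_j)$.

The function $Q_1$ depends on no attribute outside $I$ and $J$, so it is P,N modular. Extend it to $\mathbb R^D$ by rounding. It attains its maximum on the matched couples and on no other firm-worker pair. The scheme is therefore uniquely optimal for $Q_1$. It remains optimal for the strictly P,N modular function $Q_1+\varepsilon Q^0$ when $\varepsilon>0$ is small. Apply Lemma 1. ∎

### Proofs of Proposition 2 and Corollary 2

Undominated schemes are swap-proof by Lemma 1. Lemmas 2 and 5 therefore give
$$\liminf\gamma_n^U\ge\frac1{1-\kappa}-1\ge\kappa.$$
Next, reverse attributes so that a largest block is positive. Lemmas 4 and 6 give $\limsup\gamma_n^U\le1/(b-1)$, and $b-1\ge\Delta$. The additional bound for balanced patterns follows from $U_n\le W_n$ and Proposition 1.

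Part (a) of the corollary follows because the two bounds coincide when $b=c$. If $\Delta=1$, the pattern is balanced with $b=c=2$, and if $\Delta\ge2$, then $b\ge3$. This gives (b). Part (c) follows from the outer bounds in Proposition 2. ∎

## References

[1] Beatty, T. K. M. and Crawford, I. A. How demanding is the revealed preference approach to demand? *American Economic Review* **101(6)**, 2782–2795 (2011).

[2] Becker, G. S. A theory of marriage: Part I. *Journal of Political Economy* **81(4)**, 813–846 (1973).

[3] Brightwell, G. Random k-dimensional orders: width and number of linear extensions. *Order* **9**, 333–342 (1992).

[4] Chiappori, P. A., McCann, R., and Pass, B. Multidimensional matching. arXiv:1604.05771 (2016).

[5] Cibulka, J. and Kynčl, J. Better upper bounds on the Füredi–Hajnal limits of permutations. arXiv:1607.07491 (2016).

[6] Echenique, F. What matchings can be stable? The testable implications of matching theory. *Mathematics of Operations Research* **33(3)**, 757–768 (2008).

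[7] Echenique, F., Lee, S., Shum, M., and Yenmez, M. B. The revealed preference theory of stable and extremal stable matchings. *Econometrica* **81(1)**, 153–171 (2013).

[8] Elvey Price, A. and Park, M. The limit shape of uniform random antichains in $[0,1]^d$. arXiv:2611.30371 (2026).

[9] Gunby, B. and Pálvölgyi, D. Asymptotics of pattern avoidance in the Klazar set partition and permutation-tuple settings. *European Journal of Combinatorics* **82** (2019). arXiv:1707.07809.

[10] Harary, F. On the notion of balance of a signed graph. *Michigan Mathematical Journal* **2**, 143–146 (1953).

[11] Isermann, H. Proper efficiency and the linear vector maximum problem. *Operations Research* **22(1)**, 189–191 (1974).

[12] Kaufman, R. On Hausdorff dimension of projections. *Mathematika* **15**, 153–155 (1968).

[13] Lindenlaub, I. Sorting multidimensional types: theory and application. *Review of Economic Studies* **84(2)**, 718–789 (2017).

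[14] Marstrand, J. M. Some fundamental geometrical properties of plane sets of fractional dimensions. *Proceedings of the London Mathematical Society* **4**, 257–302 (1954).

[15] McCann, R. J., Pass, B., and Warren, M. Rectifiability of optimal transportation plans. *Canadian Journal of Mathematics* **64(4)**, 924–934 (2012).

[16] Minty, G. J. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal* **29**, 341–346 (1962).

[17] Pass, B. On the local structure of optimal measures in the multi-marginal optimal transportation problem. *Calculus of Variations and Partial Differential Equations* **43**, 529–536 (2012).

[18] Safak, V. Matching multidimensional types: theory and application. arXiv:2006.14243 (2020).

[19] Sauer, N. and Spencer, J. Edge disjoint placement of graphs. *Journal of Combinatorial Theory, Series B* **25**, 295–302 (1978).

[20] Selten, R. Properties of a measure of predictive success. *Mathematical Social Sciences* **21(2)**, 153–167 (1991).
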